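# A Sharp Convergence Criterion for Proximal-Point and Augmented Lagrangian Methods with Growing Safeguards in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Elastically safeguarded augmented Lagrangian methods project the current multiplier onto a bounded set which is enlarged together with the penalty parameter. On finite-dimensional convex problems, they are known to find a Lagrange multiplier whenever one exists. We determine what becomes of this result in Hilbert spaces. We assume exact subproblem solutions, the usual adaptive penalty update, and convex safeguards $B_j$ which grow at least geometrically and have dense union. The multipliers converge weakly on all convex problems with a given unique multiplier $z$ if and only if $\sum_j \operatorname{dist}(z,B_j)^2<\infty$. If the series diverges, they are unbounded on some linear-quadratic problem, and the partial sums give the worst-case growth of their squared norms up to constant factors. For pointwise clipping in $L^2$ at the levels $M_0\rho^j$, $\rho>1$, the criterion reads $z\in L^2\log L$. Weak convergence on all convex problems with multipliers holds if and only if some $B_j$ has an interior point.

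## 1 Introduction

Throughout, $X$ is a real Hilbert space and $f:X\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. We assume that the problem

$$\min_{x\in X}\ f(x) \tag{1}$$

has a nonempty solution set $S$, and we write $f_{\min}$ for its optimal value. In the application we have in mind, (1) is the dual of a convex program and $S$ is the set of Lagrange multipliers. The classical augmented Lagrangian method is then the proximal-point method for (1), and its multipliers converge weakly to a point of $S$ [10].

Safeguarded augmented Lagrangian methods [1, 4, 9] replace the current multiplier by an element of a bounded set, typically a box, which improves their behaviour on nonconvex problems. Kanzow and Steck [8] identified their dual form as the generalized proximal-point method

$$x^{k+1}=\operatorname{prox}_{\gamma_k f}(u^k).$$

For bounded $(u^k)$ and $\gamma_k\to\infty$, they proved that $(x^k)$ is bounded and that its weak limit points belong to $S$. They obtained convergence of the whole sequence when $S$ is a singleton or $(u^k)$ converges strongly.

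De Marchi, Hoheisel and Mehlitz [6, Thm. 6.2] recovered the full classical convergence theorem in finite dimensions by means of an *elastic* safeguard, which grows along with the penalty parameter. Birgin, De Marchi and Mehlitz [3] carried this mechanism over to nonconvex programs and to the solver ALGENCAN. In finite dimensions, a growing box eventually contains any given multiplier. In $L^2$, an unbounded multiplier lies in no box at all. Thus the question of dual convergence returns in the Hilbert space setting of [8].

We study it for safeguards $B_0\subseteq B_1\subseteq\cdots$ with dense union and at least geometric growth (Assumption 2.1), exact proximal steps, and the usual adaptive update of $\gamma_k$. The answer is governed by the sums

$$E_J(z)=\sum_{j=0}^{J}\operatorname{dist}(z,B_j)^2,\qquad J\le\infty. \tag{2}$$

Let $j_k$ be the index of the safeguard used in iteration $k$. Our main results are the following.

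- For every $z\in S$, we have $\|x^{k+1}-z\|^2=\mathcal O(1+E_{j_k}(z))$. The iterates converge weakly if $E_\infty$ is finite on a dense subset of $S$ (Theorem 2.5).
- For **every** $z$ with $E_\infty(z)=\infty$, there is a convex quadratic $f$ with $S=\{z\}$ for which this growth is attained along a subsequence, up to a constant factor, from all starting points and for all penalty parameters (Theorem 3.1).
- Weak convergence for all $f$ holds if and only if some $B_j$ has an interior point (Corollary 3.3). Otherwise, provided that $B_0\ne\{0\}$, it can fail even when $B_0$ contains a solution (Theorem 3.6).

For boxes in $L^2$ that grow by a fixed factor, as in [3], the condition $E_\infty(z)<\infty$ means that $\int z^2\log(e+|z|)<\infty$. Outside this class, the safeguard itself can make the multipliers unbounded, on problems where both the classical method and the method with a fixed safeguard converge.

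The sufficiency proof is of quasi-Fejér type. Its main point is that, because of the adaptive update, each safeguard contributes only one squared distance to the error, however many iterations use it. The closest negative results we know are those of De Bernardi and Miglierina [5], who construct perturbations of two sets for which alternating projections are unbounded. In our situation, the sets $B_j$ and the solution $z$ are prescribed, and one fixed function has to produce the divergence. The proof of Theorem 3.6 borrows the idea of rotating through small, square-summable angles from Hundal [7].

Section 2 describes the method and proves the upper bound. Section 3 contains the converse results and several examples. Section 4 translates them to the augmented Lagrangian method, and Section 5 comments on their scope.

**Notation:** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $X$, and $P_C$ for the projection onto a nonempty closed convex set $C$. The point $\operatorname{prox}_{\gamma f}(u)$ is the minimizer of $f+\frac1{2\gamma}\|\cdot-u\|^2$. Standard facts about these mappings can be found in [2].

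## 2 The Proximal-Point Method with Growing Safeguards

The following assumption is in force for the rest of the paper.

**Assumption 2.1.** *The sets $B_0\subseteq B_1\subseteq\cdots\subseteq X$ are bounded, closed and convex, and $0\in B_0$. Their union $D$ is dense in $X$. There is an integer $\ell\ge1$ such that $\pm2B_j\subseteq B_{j+\ell}$ for all $j$.*

We abbreviate $\delta_j(z)=\operatorname{dist}(z,B_j)$ and put

$$\mathcal R=\{z\in X: E_\infty(z)<\infty\}.$$

The numbers $\delta_j(z)\le\|z\|$ decrease to zero. By induction and convexity,

$$tB_j\subseteq B_{j+m\ell}\quad\text{and}\quad \delta_{j+m\ell}(tz)\le|t|\,\delta_j(z)\qquad\text{if } m\ge1,\ |t|\le2^m. \tag{3}$$

Hence the convex sets $D\subseteq\mathcal R$ are linear subspaces.

**Algorithm 2.2.** *(Proximal-Point Method with Growing Safeguards)*

(S.0) Choose $x^1\in X$, $\gamma_1>0$, $\theta>1$, $\tau\in(0,1)$. Put $j_1:=0$ and $k:=1$.

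(S.1) Put $u^k:=P_{B_{j_k}}(x^k)$.

(S.2) Compute $x^{k+1}:=\operatorname{prox}_{\gamma_kf}(u^k)$, $d_k:=\|x^{k+1}-u^k\|$ and $V_k:=d_k/\gamma_k$.

(S.3) If $k=1$ or $V_k\le\tau V_{k-1}$, put $(\gamma_{k+1},j_{k+1}):=(\gamma_k,j_k)$. Otherwise, put $(\gamma_{k+1},j_{k+1}):=(\theta\gamma_k,j_k+1)$.

(S.4) Increase $k$ by one and return to (S.1).

A *run* is the infinite sequence obtained from one choice in (S.0). We call $j_k$ the *level* of iteration $k$. Observe that $\gamma_k=\gamma_1\theta^{j_k}$ and that no level is skipped.

Since $(u^k-x^{k+1})/\gamma_k\in\partial f(x^{k+1})$, every $y\in\operatorname{dom}f$ satisfies

$$\|x^{k+1}-y\|^2+d_k^2+2\gamma_k\big(f(x^{k+1})-f(y)\big)\le\|u^k-y\|^2. \tag{4}$$

Our first lemma adapts [8, Thm. 2.3] to the update (S.3). It does not depend on how $u^k$ is selected.

**Lemma 2.3.** *Let (S.1) be replaced by an arbitrary choice $u^k\in B_{j_k}$.*

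*(a) If $(u^k)$ is bounded, then $(x^k)$ is bounded, $f(x^k)\to f_{\min}$, and all weak limit points of $(x^k)$ lie in $S$.*

*(b) If $(j_k)$ is bounded, then $(u^k)$ is bounded, $\sum_kd_k<\infty$, and all weak limit points of $(u^k)$ lie in $S\cap D$. In particular, $S\cap D=\emptyset$ implies $j_k\to\infty$.*

*Proof.* If $(j_k)$ is bounded, then $\gamma_k$ is eventually constant and $d_k\le\tau d_{k-1}$ for large $k$. Hence $\sum_k d_k<\infty$ and $V_k\to0$ in this case.

(a) Let $z\in S$. By (4), $\|x^{k+1}-z\|\le\|u^k-z\|$, so $(x^k)$ and $(d_k)$ are bounded. Therefore $V_k\to0$ also holds if $j_k\to\infty$. The subgradient inequality gives
$$f(x^{k+1})-f_{\min}\le V_k\|x^{k+1}-z\|\to0,$$
and weak lower semicontinuity yields the last assertion.

(b) All $u^k$ lie in a single bounded, weakly closed set $B_j$, and $x^{k+1}-u^k\to0$. Now apply (a). □

The next estimate is the key to the positive results. Note that the sum on its right-hand side runs over levels rather than iterations.

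**Lemma 2.4.** *Let $C_\tau=8/(1-\tau)^2$. For every run of Algorithm 2.2, every $z\in S$ and $1\le p\le q$,*

$$\|u^{q+1}-z\|^2+\frac12\sum_{k=p}^qd_k^2\ \le\ \|u^p-z\|^2+C_\tau\sum_{j=j_p}^{j_q}\delta_j(z)^2. \tag{5}$$

*Proof.* Let $B$ be closed and convex, and let $u=P_B(x)$. From $\langle x-u,u-P_B(z)\rangle\ge0$ we get $\langle x-u,u-z\rangle\ge-\|x-u\|\operatorname{dist}(z,B)$. Consequently,
$$\|u-z\|^2\le\|x-z\|^2+2\|x-u\|\operatorname{dist}(z,B).$$
We apply this with $x=x^{k+1}$ and $B=B_{j_{k+1}}$. This set contains $B_{j_k}$, and hence $u^k$, so $\|x^{k+1}-u^{k+1}\|\le d_k$. Together with (4), this yields

$$\|u^{k+1}-z\|^2\le\|u^k-z\|^2-d_k^2+2d_k\,\delta_{j_k}(z). \tag{6}$$

Split $\{p,\dots,q\}$ into maximal blocks of constant level. Let $\{a,\dots,b\}$ be the block of level $j$, and put $s=(\sum_{k=a}^bd_k^2)^{1/2}$. For $a<k<b$, the test in (S.3) was successful and $\gamma_k=\gamma_{k-1}$, so $d_k\le\tau d_{k-1}$. It follows that
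$$\sum_{k=a}^bd_k\le\frac{d_a}{1-\tau}+d_b\le\frac{2s}{1-\tau},$$
and therefore
$$2\delta_j(z)\sum_{k=a}^bd_k\le\frac{4s\,\delta_j(z)}{1-\tau}\le\frac{s^2}2+C_\tau\delta_j(z)^2.$$
Summing (6) over all blocks proves (5). □

**Theorem 2.5.** *Every run of Algorithm 2.2 has the following properties.*

*(a) For all $z\in S$ and $k\ge1$,*
$$\|x^{k+1}-z\|^2\le\|u^k-z\|^2\le\|u^1-z\|^2+C_\tau E_{j_k}(z).$$

*(b) If $S\cap\mathcal R\ne\emptyset$, then $(x^k)$ is bounded, $f(x^k)\to f_{\min}$, and all weak limit points of $(x^k)$ lie in $S$.*

*(c) If $S\cap\mathcal R$ is dense in $S$, then $(x^k)$ converges weakly to a point of $S$.*

*Proof.* Part (a) follows from (4) and (5). Part (b) follows from (a) and Lemma 2.3.

In the situation of (c), inequality (5) gives $d_k\to0$, so it suffices to prove that $(u^k)$ converges weakly. If $(j_k)$ is bounded, then $\|u^{k+1}-u^k\|\le2d_k$ is summable by Lemma 2.3, and $(u^k)$ even converges strongly.

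Suppose that $j_k\to\infty$, and let $z\in S\cap\mathcal R$. By (5),
$$\limsup_{q\to\infty}\|u^q-z\|^2\le\|u^p-z\|^2+C_\tau\sum_{j\ge j_p}\delta_j(z)^2 .$$
Taking the lower limit as $p\to\infty$ shows that $\|u^k-z\|^2$ converges. Hence $\langle u^k,z-z'\rangle$ converges for all $z,z'\in S\cap\mathcal R$. If $v,v'$ are weak limit points of $(u^k)$, we obtain $\langle v-v',z-z'\rangle=0$ for these $z,z'$, and by density for all $z,z'\in S$. Since $v,v'\in S$ by (b), this forces $v=v'$. □

We always have $E_J(z)=o(J)$. Thus, if $\gamma_k\to\infty$, part (a) and (4) give
$$\|u^k\|^2=o(\log\gamma_k)\qquad\text{and}\qquad f(x^{k+1})-f_{\min}=o\Big(\frac{\log\gamma_k}{\gamma_k}\Big),$$
even when $S\cap\mathcal R$ is empty. The failures in the next section therefore concern the iterates, while the function values still converge.

## 3 Examples and Counterexamples

We first prove that the bound in Theorem 2.5(a) has the right order at every point outside $\mathcal R$. The result covers every rule in place of (S.1) which satisfies

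$$u^k\in B_{j_k}\qquad\text{and}\qquad\|u^k-y\|\le\|x^k-y\|\quad\text{for all }y\in\tfrac12B_{j_k}. \tag{7}$$

The projection is one such rule. Others appear in Example 3.4.

**Theorem 3.1.** *Let $z\in X\setminus\mathcal R$. There is a bounded linear operator $A$ on $X$, with $A^*$ injective, such that the following holds for $f(x)=\frac12\|A^*(x-z)\|^2$. For every choice in (S.0) and every rule satisfying (7), we have $j_k\to\infty$ and*

$$\limsup_{k\to\infty}\frac{\|x^{k+1}-z\|^2}{E_{j_k}(z)}\ge10^{-4}. \tag{8}$$

*In particular, $(x^k)$ is unbounded, although $S=\{z\}$.*

The function will have almost minimizers $y_n\in D$ far away from $z$. On a long range of levels $j$, every iteration that stays comparatively close to $z$ reduces the squared distance to $y_n$ by a multiple of $\operatorname{dist}(z,4B_j)^2$. These reductions add up to more than the initial squared distance, so the iterates have to leave.

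*Proof.* *Step 1: Separating $z$ from the safeguards.* Put $\eta_j=\operatorname{dist}(z,4B_j)$. This sequence is nonincreasing, and (3) gives $\eta_j\ge\delta_{j+2\ell}(z)>0$. Hence

$$\sum_{j=a}^b\eta_j^2\ge E_b(z)-(a+2\ell)\|z\|^2\qquad(a\le b). \tag{9}$$

Define the unit vectors $\nu_j=(z-P_{4B_j}(z))/\eta_j$ and the numbers $\sigma_j=\sup_{u\in B_j}\langle\nu_j,u\rangle\ge0$. Since $P_{4B_j}(z)$ maximizes $\langle\nu_j,\cdot\rangle$ over $4B_j$,

$$\langle\nu_j,z\rangle=4\sigma_j+\eta_j. \tag{10}$$

*Step 2: Construction of $f$.* The subspace $D$ is dense and does not contain $z$, so it is infinite-dimensional. Put $b_0=0$, $r_0=2\|z\|$ and $\varepsilon_0=1$. For $n=1,2,\dots$, we make three successive choices.

First, take a unit vector $e_n\in D$. If $n\ge2$, we require it to be orthogonal to $e_1,\dots,e_{n-1}$ and to all $\nu_j$ with $a_1\le j\le b_{n-1}$.

Second, take a large integer $b_n$, and put $r_n=(E_{b_n}(z)/104)^{1/2}$ and $a_n=\lceil r_n\rceil$. We require

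$$b_{n-1}<a_n<b_n,\qquad r_n\ge2r_{n-1},\qquad a_n\varepsilon_{n-1}\ge1, \tag{11}$$

$$\pm2r_ne_n\in B_{a_n},\qquad\sum_{j=a_n}^{b_n}\eta_j^2\ge52\,r_n^2. \tag{12}$$

All these conditions hold for sufficiently large $b_n$. Indeed, as $b_n\to\infty$, we have $r_n\to\infty$ and $r_n=\mathcal O(\sqrt{b_n})$, which gives (11). If $e_n\in B_i$, then $\pm2^me_n\in B_{i+m\ell}$ by (3). Thus $\pm 2r_ne_n$ belong to a safeguard of index $\mathcal O(\log r_n)$, which gives the first part of (12). The second part follows from (9), whose right-hand side is $104r_n^2-\mathcal O(r_n)$.

Third, take $\varepsilon_n\in(0,\varepsilon_{n-1})$ with

$$b_n!\,\varepsilon_nr_n^2\le\eta_{b_n}^2/26. \tag{13}$$

Now put $v=\sum_{n\ge1}e_n/r_n$ and $T\xi=\xi-\langle\xi,v\rangle z$. By (11),

$$\Big\|\sum_{m\ge n}e_m/r_m\Big\|\le\frac2{r_n}\qquad\text{and}\qquad r_n\ge4\|z\|\qquad(n\ge1). \tag{14}$$

In particular, $\|v\|\|z\|\le\frac12$. Hence $T$ is invertible, with $\|T\|\le\frac32$ and $\|T^{-1}\|\le2$. Let $\Lambda$ be the bounded operator which satisfies $\Lambda e_n=\varepsilon_ne_n$ and equals the identity on the orthogonal complement of all $e_n$. We define $A^*=\Lambda^{1/2}T^{-1}$. This operator is injective, and
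$$2f(z+T\xi)=\langle\Lambda\xi,\xi\rangle .$$
The points $y_n=r_ne_n$ satisfy $y_n=z+Ty_n$. Therefore

$$2f(y_n)=\varepsilon_nr_n^2\qquad\text{and}\qquad y_n\in\tfrac12B_{a_n}. \tag{15}$$

*Step 3: The estimate for one iteration.* Fix a run. Since $z\notin D$, Lemma 2.3 gives $j_k\to\infty$. Let $n$ be so large that $j\le\gamma_1\theta^j\le j!$ for all $j\ge a_n$. We claim that

$$\|x^{k+1}-z\|>r_n/8\quad\text{for some }k\text{ with }j_k\le b_n. \tag{16}$$

Assume the contrary, and consider an iteration $k$ whose level $j=j_k$ lies in $[a_n,b_n]$. Put $\xi=T^{-1}(x^{k+1}-z)$, so that $\|\xi\|\le r_n/4$. Write $\xi=\xi'+\xi''$, where $\xi''$ is the orthogonal projection of $\xi$ onto the closed span of $\{e_m:m\ge n\}$. By (11),

$$2\gamma_kf(x^{k+1})\ge\gamma_k\varepsilon_{n-1}\|\xi'\|^2\ge\|\xi'\|^2. \tag{17}$$

With $s=\langle\xi'',v\rangle$, we have $|s|\le\frac12$ by (14), and
$$x^{k+1}=(1-s)z+\xi''+T\xi'.$$
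The vector $\nu_j$ is orthogonal to $e_m$ for $m>n$. Thus $\langle\nu_j,\xi''\rangle=\langle\nu_j,te_n\rangle$ with $t=\langle\xi,e_n\rangle$. By (12), $-te_n\in B_j$, so $\langle\nu_j,\xi''\rangle\ge-\sigma_j$. Using (10) and $u^k\in B_j$, we find
$$d_k\ge\langle\nu_j,x^{k+1}-u^k\rangle\ge\tfrac12(4\sigma_j+\eta_j)-\sigma_j-\tfrac32\|\xi'\|-\sigma_j=\tfrac12\eta_j-\tfrac32\|\xi'\|.$$
The Cauchy–Schwarz inequality and (17) now give
$$\eta_j^2\le(2d_k+3\|\xi'\|)^2\le13\big(d_k^2+2\gamma_kf(x^{k+1})\big).$$
On the other hand, $2\gamma_kf(y_n)\le\eta_j^2/26$ by (13) and (15). Inserting both estimates into (4) with $y=y_n$ and using (7), we arrive at

$$\|x^{k+1}-y_n\|^2\le\|x^k-y_n\|^2-\eta_{j_k}^2/26. \tag{18}$$

*Step 4: Summation.* Let $p\ge2$ be the first iteration of level $a_n$. Our assumption, applied to $k=p-1$, gives $\|x^p-z\|\le r_n/8$. Every level in $[a_n,b_n]$ occurs at least once. Summing (18) and using (12) and (14), we obtain
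$$2r_n^2\le\|x^p-y_n\|^2\le\Big(\frac{r_n}8+\|z\|+r_n\Big)^2\le\Big(\frac{11}8\Big)^2r_n^2<2r_n^2 .$$
This contradiction proves (16).

The index $k$ in (16) satisfies
$$\|x^{k+1}-z\|^2>\frac{E_{b_n}(z)}{64\cdot104}\ge10^{-4}E_{j_k}(z).$$
Since $r_n\to\infty$, these indices tend to infinity, and (8) follows. □

Theorems 2.5 and 3.1 together give the criterion announced in the introduction. In the two corollaries, runs are those of Algorithm 2.2 as stated.

**Corollary 3.2.** *For $z\in X$, the following are equivalent.*

*(i) $\sum_j\operatorname{dist}(z,B_j)^2<\infty$.*

*(ii) For every $f$ with $z\in S$, all runs are bounded.*

*(iii) For every $f$ with $S=\{z\}$, all runs converge weakly to $z$.*

*Moreover, given a set $Z\subseteq X$, all runs converge weakly for every $f$ with $\emptyset\ne S\subseteq Z$ if and only if $Z\subseteq\mathcal R$.*

**Corollary 3.3.** *All runs converge weakly for every $f$ with $S\ne\emptyset$ if and only if some $B_j$ has an interior point. Both properties are equivalent to $\mathcal R=X$.*

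*Proof.* By Corollary 3.2, the convergence property is equivalent to $\mathcal R=X$. If some $B_j$ has an interior point, then the subspaces $D$ and $\mathcal R$ equal $X$.

Conversely, let $\mathcal R=X$. The closed sets $\{E_\infty\le m\}$, $m\in\mathbb N$, cover $X$. By Baire's theorem, one of them contains a closed ball, with centre $\bar x$ and radius $r>0$, say. On this ball, $\delta_j^2\le m/(j+1)$ by monotonicity, so $\delta_j\le r/2$ for some large $j$. For every unit vector $\nu$, applying this at $\bar x+r\nu$ gives
$$\sup_{u\in B_j}\langle\nu,u\rangle\ge\langle\nu,\bar x\rangle+r/2.$$
By the separation theorem, $B_j$ contains the ball of radius $r/2$ about $\bar x$. □

We now compute $\mathcal R$ for two families of safeguards.

**Example 3.4.** Let $X=L^2(\Omega)$, where $\Omega\subseteq\mathbb R^d$ is nonempty, bounded and open. Consider the boxes
$$B_j=\{u:|u|\le M_j\text{ a.e.}\},$$
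where $0<M_0\le M_1\le\cdots$ and $M_{j+\ell}\ge2M_j$. Assumption 2.1 holds, and no $B_j$ has an interior point, however fast $M_j$ grows. We have
$$E_\infty(z)=\int_\Omega\Phi(|z|),\qquad\Phi(t)=\sum_j\max\{0,t-M_j\}^2 .$$
With $N(t)=\#\{j:M_j<t\}$, it follows that $\frac14t^2N(t/2)\le\Phi(t)\le t^2N(t)$. If $M_j=M_0\rho^j$ with $\rho>1$, then $N(t)=\log t/\log\rho+\mathcal O(1)$ as $t\to\infty$. In this case,
$$\mathcal R=L^2\log L:=\Big\{z:\int_\Omega z^2\log(e+|z|)<\infty\Big\}.$$

For boxes, condition (7) holds for every measurable pointwise rule which keeps the values in $[-M,M]$, where $M=M_{j_k}$, and replaces any other value $x$ by a number between $0$ and $M\operatorname{sign}x$. Indeed, if $x>M$, $0\le u\le M$ and $|y|\le M/2$, then $|u-y|\le M-y\le x-y$, and the case $x<-M$ is symmetric. Thus resetting large values to zero does not avoid Theorem 3.1.

As a second family, let $X_0\subseteq X_1\subseteq\cdots$ be finite-dimensional subspaces with dense union, such as nested finite element spaces. For $B_j=\{u\in X_j:\|u\|\le2^j\}$, we have $z\in\mathcal R$ if and only if $\sum_j\operatorname{dist}(z,X_j)^2<\infty$. ◇

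The function in Theorem 3.1 is ill-conditioned. The next example shows that divergence also occurs on an explicit problem which the classical proximal-point method solves in one step.

**Example 3.5.** Take the boxes with $M_j=2^j$ in $L^2(0,1)$. Let $\Omega_n$, $n\ge1$, be disjoint sets of measure $4^{-n}$. The functions $\varphi_n=2^n\mathbf 1_{\Omega_n}$ are orthonormal. On their closed span, $P_{B_j}$ clips the $n$-th coefficient at $\pm2^{j-n}$. Put
$$z=\sum_nn^{-3/4}\varphi_n,\qquad w=\sum_nn^{-1}\varphi_n,$$
and let $f$ be zero on the line $S=z+\mathbb Rw$ and $+\infty$ elsewhere. We show that $\|x^k\|\to\infty$ in every run.

No element of $S$ is essentially bounded, so $j_k\to\infty$ by Lemma 2.3. For $k\ge2$, we have $x^k=z-c_kw$, where
$$c_{k+1}=c_k+h_{j_k}(c_k),\qquad h_j(c)=\frac{\langle(I-P_{B_j})(z-cw),w\rangle}{\|w\|^2}.$$
Since $I-P_{B_j}$ is monotone and nonexpansive, $h_j$ is nonincreasing and $c\mapsto c+h_j(c)$ is nondecreasing.

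Fix $L>0$. With finitely many exceptions, the $n$-th coefficient of $z-Lw$ is at least $\frac12n^{-3/4}$. For large $j$, the exceptional coefficients are not clipped, and $2^{j-n}\le\frac14n^{-3/4}$ for all $n\ge2j$. Hence
$$h_j(L)\ge\frac1{4\|w\|^2}\sum_{n\ge2j}n^{-7/4}\ge\frac{(2j)^{-3/4}}{3\|w\|^2}.$$
This bound is not summable in $j$, so $c_k\le L$ cannot hold for all large $k$. Once $c_k\ge L$ for a large $k$, we also have $c_{k+1}\ge L+h_{j_k}(L)\ge L$. As $L$ was arbitrary, $c_k\to\infty$. ◇

One point of $S\cap\mathcal R$ suffices for boundedness in Theorem 2.5. We now show that it does not suffice for convergence, even if it belongs to $B_0$.

**Theorem 3.6.** *Suppose that $B_0\ne\{0\}$ and that no $B_j$ has an interior point. For any $\gamma_1,\theta,\tau$ as in (S.0), there are a two-dimensional subspace $S$ and a starting point such that the iterates of Algorithm 2.2 for $f=\frac12\operatorname{dist}(\cdot,S)^2$ do not converge weakly.*

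*Proof.* For such $f$, the proximal mapping is linear and the test in (S.3) is invariant under scaling. We may therefore multiply all $B_j$ by a common factor and assume that $B_0$ contains a unit vector. Put
$$\beta_n=(n+100)^{-2},\qquad t_1=0,\qquad t_{n+1}=t_n+\sqrt{\beta_n},\qquad\Gamma=2(1+1/\gamma_1)^2.$$
In $\mathbb R^2$, let $c_n=(\cos t_n,\sin t_n)$, $c_n^\perp=(-\sin t_n,\cos t_n)$ and
$$K_n=\{c:\|c\|\le1,\ |\langle c,c_n^\perp\rangle|\ge\beta_n\}.$$
Then $\sum_n\beta_n<1/100$, and every unit vector is an accumulation point of $(c_n)$.

*Step 1: Construction of $S$.* We construct a linear isometry $U:\mathbb R^2\to X$ and integers $0=a_1<a_2<\cdots$ such that, for all $n$,

$$\sum_{a_n\le j<a_{n+1}}\operatorname{dist}(UK_n,B_j)^2>\Gamma,\qquad C_\tau\sum_{a_n\le j<a_{n+1}}\delta_j(Uc_n)^2<\beta_n^2. \tag{19}$$

Start with a linear isometry $U_0:\mathbb R^2\to D$ satisfying $U_0c_1\in B_0$. Suppose that $U_{n-1}:\mathbb R^2\to D$ and $a_n$ are given, with $y:=U_{n-1}c_n\in B_{a_n}$.

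By Corollary 3.3, $\mathcal R$ is a proper subspace, and it contains $y$. Hence there are unit vectors $w\notin\mathcal R$ which are orthogonal to $y$ and arbitrarily close to $U_{n-1}c_n^\perp$. By (3) and convexity, there is an integer $m$ such that $(b-\alpha y)/t\in B_{j+m}$ whenever $j\ge a_n$, $b\in B_j$, $|\alpha|\le1$ and $|t|\ge\beta_n$. For these values,
$$\|\alpha y+tw-b\|\ge\beta_n\,\delta_{j+m}(w).$$
The isometry $\tilde U$ with $\tilde Uc_n=y$ and $\tilde Uc_n^\perp=w$ therefore satisfies $\sum_{j\ge a_n}\operatorname{dist}(\tilde UK_n,B_j)^2=\infty$.

Select a partial sum which exceeds $\Gamma$. It still exceeds $\Gamma$ if $w$ is replaced by a sufficiently close unit vector in $D$ orthogonal to $y$. Call the resulting isometry $U_n$. Choose $a_{n+1}$ beyond the indices of this partial sum, and so large that $U_nc_{n+1}\in B_{a_{n+1}}$. Then $U_n$ satisfies (19) for the index $n$, the second sum being zero.

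These two strict inequalities persist in a closed neighbourhood of $U_n$. Each new isometry can be taken arbitrarily close to its predecessor. We can thus arrange that $(U_n)$ converges to an isometry $U$ which lies in all these neighbourhoods. This proves (19).

Put $S=U\mathbb R^2$ and $y_n=Uc_n$. We have $S\cap D=\{0\}$. Indeed, a unit vector $c$ belongs to infinitely many $K_n$, so $Uc\in D$ would make the first sum in (19) vanish for some $n$.

*Step 2: The iterates follow $(y_n)$.* Let $x^1=y_1$. By (5) with $z=0$, we have $\|u^k\|\le1$ and $\sum_kd_k^2\le2$. For our function $f$, one has $\operatorname{dist}(u^k,S)=(1+1/\gamma_k)d_k$. Hence

$$\sum_k\operatorname{dist}(u^k,S)^2\le\Gamma. \tag{20}$$

We prove by induction that there is a first iteration $k_n$ of level $a_n$ and that

$$\Delta_n:=\|u^{k_n}-y_n\|^2\le\beta_1^2+8\sum_{i<n}\beta_i<\tfrac18. \tag{21}$$

For $n=1$, this follows from $\Delta_1=\delta_0(y_1)^2$ and (19). Assume that it holds for $n$, and let $I=\{k:a_n\le j_k<a_{n+1}\}$. By (5) and (19),
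$$\|u^k-y_n\|^2\le\Delta_n+\beta_n^2\le\tfrac14\qquad(k\in I).$$
If $I$ were infinite, Lemma 2.3(b) would give $u^k\rightharpoonup0$, contradicting this bound. Thus $I$ is finite and $k_{n+1}$ exists.

Next, some $k\in I$ satisfies $\operatorname{dist}(u^k,\mathbb Ry_n)\le2\beta_n$. Otherwise, each $k\in I$ has $\operatorname{dist}(u^k,S)>\beta_n$ or $P_S(u^k)\in UK_n$. Since $0\in B_j$, we have $\operatorname{dist}(UK_n,B_j)\le\beta_n$. Both alternatives therefore imply $\operatorname{dist}(u^k,S)\ge\operatorname{dist}(UK_n,B_{j_k})$, and (19) contradicts (20).

For such a $k$, put $\alpha=\langle u^k,y_n\rangle\in[\frac12,1]$. Then
$$\|u^k-\alpha y_n\|\le2\beta_n\qquad\text{and}\qquad(1-\alpha)^2\le\Delta_n+\beta_n^2.$$
Because $\delta_j(\alpha y_n)\le\delta_j(y_n)$, applying (5) with $z=\alpha y_n$ gives $\|u^{k_{n+1}}-\alpha y_n\|\le3\beta_n$. Moreover,
$$\|\alpha y_n-y_{n+1}\|^2=(1-\alpha)^2+\alpha\|y_n-y_{n+1}\|^2\le\Delta_n+\beta_n^2+\beta_n\le1 .$$
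The triangle inequality yields $\Delta_{n+1}\le\Delta_n+7\beta_n+10\beta_n^2\le\Delta_n+8\beta_n$, which completes the induction.

Both $y_1$ and $-y_1$ are accumulation points of $(y_n)$. By (21), $\langle u^k,y_1\rangle$ is infinitely often above $\frac12$ and infinitely often below $-\frac12$. Since $d_k\to0$, the sequence $(x^k)$ does not converge weakly. □

With the fixed safeguard $B_0$, the iterates for this problem converge weakly by the usual Fejér argument, because $S\cap B_0\ne\emptyset$. It is the enlargement of the safeguard that destroys convergence.

Finally, condition (7) cannot be dropped from Theorem 3.1. Multiplying the whole iterate by a scalar gives a method of Halpern type, and the standard argument for such methods, cf. [11], applies to all safeguards.

**Proposition 3.7.** *Let (S.1) be replaced by $u^k=s_kx^k$, with any $s_k\in[0,1]$ such that $u^k\in B_{j_k}$. Then $(x^k)$ converges weakly to a point of $S$ for every $f$ with $S\ne\emptyset$.*

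*Proof.* For $z\in S$, we have
$$\|x^{k+1}-z\|\le s_k\|x^k-z\|+(1-s_k)\|z\|.$$
Hence $(x^k)$ and $(u^k)$ are bounded, and the weak limit points of $(x^k)$ lie in $S$ by Lemma 2.3. If $\sum_k(1-s_k)<\infty$, then $\|x^k-z\|$ converges for every $z\in S$, and we conclude as in Theorem 2.5(c).

Otherwise, take $z=P_S(0)$ and $\beta_k=\langle-z,x^{k+1}-z\rangle$, so that $\limsup_k\beta_k\le0$. Firm nonexpansiveness gives $\|x^{k+1}-z\|^2\le\langle u^k-z,x^{k+1}-z\rangle$, and therefore
$$\|x^{k+1}-z\|^2\le s_k\|x^k-z\|^2+2(1-s_k)\beta_k .$$
Since $\prod_{k\ge p}s_k=0$ for every $p$, iterating this inequality shows that $x^k\to z$. □

## 4 The Augmented Lagrangian Method

Let $W$ be a Banach space and $K\subseteq X$ a nonempty closed convex cone with polar $K^\circ$. Consider the program

$$\min_{w\in W}\ F(w)\quad\text{s.t.}\quad g(w)\in K, \tag{22}$$

where $F:W\to\mathbb R$ is convex and continuous, and $g:W\to X$ is $\mathcal C^1$ and concave with respect to the order induced by $K$. Given $u^k$ and $\gamma_k$, the augmented Lagrangian method computes

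$$w^{k+1}\in\operatorname*{argmin}_{w\in W}\Big\{F(w)+\frac{\gamma_k}2\Big\|P_{K^\circ}\Big(g(w)+\frac{u^k}{\gamma_k}\Big)\Big\|^2\Big\},\qquad\lambda^{k+1}=P_{K^\circ}\big(u^k+\gamma_kg(w^{k+1})\big).$$

We assume that these minimizers exist. By the *elastic method*, we mean this iteration with $u^k=P_{B_{j_k}}(\lambda^k)$ and with the update (S.3) applied to the usual measure of feasibility and complementarity,
$$V_k=\big\|g(w^{k+1})-P_K\big(g(w^{k+1})+u^k/\gamma_k\big)\big\|.$$

Define $f(\lambda)=-\inf_w\{F(w)+\langle\lambda,g(w)\rangle\}$ for $\lambda\in K^\circ$, and $f=+\infty$ elsewhere. If (22) has a KKT point, then the minimizers of $f$ are exactly the Lagrange multipliers. By [8, Thm. 4.1], we have $\lambda^{k+1}=\operatorname{prox}_{\gamma_kf}(u^k)$. Moreau's decomposition gives $V_k=\|\lambda^{k+1}-u^k\|/\gamma_k$. Thus $(\lambda^k)$ is a run of Algorithm 2.2.

Conversely, for a bounded linear operator $A$ on $X$ and $z\in K^\circ$, consider the linear-quadratic problem

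$$\min_{w\in X}\ \tfrac12\|w\|^2\quad\text{s.t.}\quad Aw+AA^*z\in K. \tag{23}$$

Its subproblems are uniquely solvable, and $(-A^*z,z)$ is a KKT point. On $K^\circ$, its function $f$ equals $\frac12\|A^*(\lambda-z)\|^2$ up to a constant. With $K=\{0\}$, this realizes the functions of Theorems 3.1 and 3.6; for the latter, take $z=0$ and $A=P_{S^\perp}$. Hence both theorems, and with them Corollaries 3.2 and 3.3, hold for the multipliers of the elastic method.

For pointwise clipping, the criterion is also sharp within the class of inequality constraints.

**Theorem 4.1.** *Let $X=L^2(\Omega)$ as in Example 3.4, and consider the elastic method with the clipping levels $M_j=M_0\rho^j$, where $M_0>0$ and $\rho>1$.*

*(a) Suppose that (22) has a KKT point. If some multiplier belongs to $L^2\log L$, then $(\lambda^k)$ is bounded and its weak limit points are multipliers. If a dense subset of the multipliers belongs to $L^2\log L$, then $(\lambda^k)$ converges weakly to a multiplier.*

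*(b) Let $K=\{0\}$ or $K=\{y:y\le0\text{ a.e.}\}$, and let $z\in K^\circ$ with $z\notin L^2\log L$. There is a problem (23) with unique multiplier $z$ for which $(\lambda^k)$ is unbounded for all $\lambda^1,\gamma_1,\theta,\tau$.*

*Proof.* Part (a) follows from Theorem 2.5 and Example 3.4. Part (b) with $K=\{0\}$ follows from Theorem 3.1.

In the remaining case, $K^\circ$ is the cone of nonnegative functions. Choose $C$ such that $G=\{z\le C\}$ has positive measure. In Step 2 of the proof of Theorem 3.1, let the $e_n$ be normalized characteristic functions of disjoint subsets of $G$ of positive measure. Take $b_1$ so large that $M_{a_1}\ge C$. For $j\ge a_1$, the function $\nu_j$ vanishes on $G$, so the required orthogonality holds.

Now $z$ and all $y_n=r_ne_n$ belong to $K^\circ$. Setting $f=+\infty$ outside $K^\circ$ therefore changes neither $S=\{z\}$ nor (15), and it preserves (17). Steps 3 and 4 apply as before. □

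## 5 Final Remarks

Under Assumption 2.1, the space $\mathcal R$ is the largest class of multipliers for which elastic safeguarding by projection retains the classical weak convergence theorem. In $L^2$, geometrically growing norm balls retain it on all convex problems with multipliers, and so does the rescaling in Proposition 3.7. Clipping to boxes does not, at any growth rate allowed by the assumption. For boxes growing by a fixed factor, it suffices that all multipliers belong to $L^p$ for some $p>2$.

Our results concern exact subproblem solutions. The operators in the counterexamples are built for the purpose, so particular operators, such as those of elliptic control problems, may allow a larger class of multipliers. We have also not characterized the individual solution sets $S$ for which convergence is guaranteed when $S$ is not a singleton: density of $S\cap\mathcal R$ in $S$ is sufficient, whereas its nonemptiness is not.

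## References

[1] R. Andreani, E. G. Birgin, J. M. Martínez, and M. L. Schuverdt. On augmented Lagrangian methods with general lower-level constraints. *SIAM J. Optim.*, 18(4):1286–1309, 2007.

[2] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces.* Springer, New York, 2011.

[3] E. G. Birgin, A. De Marchi, and P. Mehlitz. Elastically safeguarded augmented Lagrangian methods. arXiv:2607.02697, 2026.

[4] E. G. Birgin and J. M. Martínez. *Practical Augmented Lagrangian Methods for Constrained Optimization.* SIAM, Philadelphia, PA, 2014.

[5] C. A. De Bernardi and E. Miglierina. A variational approach to the alternating projections method. arXiv:1907.13402, 2019.

[6] A. De Marchi, T. Hoheisel, and P. Mehlitz. Augmented Lagrangian methods for fully convex composite optimization. arXiv:2511.07117, 2025.

[7] H. S. Hundal. An alternating projection that does not converge in norm. *Nonlinear Anal.*, 57(1):35–61, 2004.

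[8] C. Kanzow and D. Steck. A generalized proximal-point method for convex optimization problems in Hilbert spaces. Preprint SPP1962-002, DFG Priority Programme 1962, 2016.

[9] C. Kanzow, D. Steck, and D. Wachsmuth. An augmented Lagrangian method for optimization problems in Banach spaces. *SIAM J. Control Optim.*, 56(1):272–291, 2018.

[10] R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.*, 14(5):877–898, 1976.

[11] H.-K. Xu. A regularization method for the proximal point algorithm. *J. Global Optim.*, 36(1):115–125, 2006.
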